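# THE COST OF A RELIABLE STOPPING CRITERION FOR PRECONDITIONED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hestenes–Stiefel estimate of the $A$-norm of the error is a lower bound whose quality depends on a delay $d$. We show that one run on a random right-hand side yields a delay which, with probability at least $1-\delta$, makes the estimate two-sided at every step and for every right-hand side. No spectral information is needed.

We then determine what such a guarantee must cost. We assume exact arithmetic and access to the matrix through products with vectors only, and we require reliability on all positive definite systems of order $n$. Let the spectrum lie in a fixed finite union of intervals with convergence factor $e^{-\alpha}$, and fix $\delta\le1/10$. Let the tolerance satisfy $\tau\le n^{-1/2}$ and $\ln(1/\tau)=n^{o(1)}$. Conjugate gradients with the best possible stopping criterion then needs $\alpha^{-1}[\ln(1/\tau)+(\frac12+o(1))\ln n]$ products in the worst case, and the Hestenes–Stiefel estimate attains this count. Among all randomized solvers the optimal count is $\alpha^{-1}[\ln(1/\tau)+(\frac14+o(1))\ln n]$. Thus a solver can save half of the cost of verification, and no more, by departing from conjugate gradients.

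*Key words:* preconditioned conjugate gradient method, error bounds, stopping criteria, randomized algorithms, matrix-vector complexity.

*AMS subject classification:* 65F10, 65Y20, 68Q17, 68W20.

## 1 Introduction

An iterative solver has two tasks. It must reach the required accuracy, and it must recognize that it has done so. Convergence theory describes the cost of the first task. This paper determines the cost of the second.

Consider a system

$$Ax=b \tag{1.1}$$

with a real symmetric positive definite (SPD) matrix of order $n$, solved by the conjugate gradient method (CG) [13] or its preconditioned version (PCG). Strakoš and Tichý [21, 22] estimate the squared $A$-norm of the error at step $j$ by its decrease over the next $d$ steps, and prove that this estimate is numerically stable. They also show that it can be far too small during stagnation. The choice of $d$ and the construction of stopping criteria are left open in [22].

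Meurant, Papež and Tichý [16] give an effective heuristic for $d$ and note that it carries no guarantee. Gauss–Radau quadrature gives a true upper bound, but needs a lower bound on the smallest eigenvalue [11]. Probabilistic eigenvalue bounds can be obtained from a random vector [9, 10, 15]. In particular, it is implicit in [15] that about $\frac14\sqrt\kappa\ln n$ products suffice to separate the spectrum from zero, where $\kappa$ is the condition number.

Lower bounds for randomized matrix-vector algorithms are known for eigenvector computation [20], trace estimation [6], and the solution of linear systems [3, 5, 8, 19]. For SPD systems, Dereziński, Epperly and Meyer [8] obtain $(\frac14-o(1))\sqrt\kappa\ln(1/\tau)$ products for a relative residual $\tau$. Chen et al. [5] treat general spectral sets up to a constant factor. These bounds for linear systems apply even when the solver is promised where the spectrum lies, so they do not measure the cost of verification.

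We ask for solvers that are reliable on *every* SPD system and fast when the spectrum happens to lie in a set $\Lambda$. Let $K_{\rm CG}$ be the least number of products needed by CG with an arbitrary stopping criterion, and $K_{\rm all}$ the least number needed by any solver. Let $\Lambda$ be a fixed finite union of intervals with convergence factor $e^{-\alpha}$; for $\Lambda=[1,\kappa]$ one has $1/\alpha\approx\sqrt\kappa/2$. For a fixed failure probability $\delta\le1/10$ and $\ln(1/\tau)\le n^{o(1)}$, we prove that

$$\alpha K_{\rm CG}=\ln(1/\tau)+\left(\tfrac12+o(1)\right)\ln n. \tag{1.2}$$

If in addition $\tau\le n^{-1/2}$, we prove that

$$\alpha K_{\rm all}=\ln(1/\tau)+\left(\tfrac14+o(1)\right)\ln n. \tag{1.3}$$

The count (1.2) is attained by the estimate of [22] with a suitably chosen delay, without knowledge of $\Lambda$. The count (1.3) is attained by a solver that hides a random probe in the right-hand side. That solver uses $\Lambda$ as a guess, on which its speed depends but its reliability does not. All results assume exact arithmetic and no access to the entries of $A$.

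Section 2 fixes the model and Section 3 constructs the delay. Section 4 proves the lower bound for criteria attached to CG. Section 5 treats general solvers and derives (1.2) and (1.3).

## 2 Fundamentals

PCG with a fixed preconditioner $M=LL^T$ is CG for the matrix $L^{-1}AL^{-T}$, and the energy norms of the errors agree [22, Section 3]. We therefore write $A$ and $b$ for the preconditioned data. We take $x_0=0$ and $b\neq0$.

### 2.1 The estimate and the minimax polynomial

Put $\varepsilon_j=\|x-x_j\|_A^2$. With step lengths $\gamma_i$ and residuals $r_i$, the estimates of [22] are

$$\nu_{j,d}=\sum_{i=j}^{j+d-1}\gamma_i\|r_i\|^2=\varepsilon_j-\varepsilon_{j+d},\qquad \varrho_{j,d}=\frac{\nu_{j,d}}{\nu_{0,j+d}}\le\frac{\varepsilon_j}{\varepsilon_0}. \tag{2.1}$$

If CG terminates, all later iterates are taken equal to $x$.

Let $\Lambda\subset(0,\infty)$ be compact, with extreme points $\lambda_-$ and $\lambda_+$, and put $\kappa=\lambda_+/\lambda_-$. Let $\mathcal P_d$ be the set of polynomials of degree at most $d$ with $\varphi(0)=1$. Define

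$$E_d=E_d(\Lambda)=\min_{\varphi\in\mathcal P_d}\max_{\lambda\in\Lambda}|\varphi(\lambda)|,\qquad d_\Lambda(t)=\min\{d:E_d\le t\}.$$

If $\operatorname{spec}A\subset\Lambda$, the optimality of CG gives $\varepsilon_{j+d}\le E_d^2\,\varepsilon_j$.

We use the following classical consequences of the alternation theorem; see [12]. If $\Lambda$ has more than $d$ points, the minimizer has $d$ zeros in $[\lambda_-,\lambda_+]$. Moreover, $\Lambda$ contains $d+1$ points $\lambda_i$, called a *reference*, whose Lagrange polynomials satisfy

$$\sum_i|\ell_i(0)|=1/E_d. \tag{2.2}$$

The weights $\pi_i=E_d|\ell_i(0)|$ sum to one, and

$$\sum_i\pi_i|\varphi(\lambda_i)|\ge E_d\qquad\text{for all }\varphi\in\mathcal P_d. \tag{2.3}$$

Hence the system $A=\operatorname{diag}(\lambda_i)$, $b_i=(\pi_i\lambda_i)^{1/2}$, has $\varepsilon_d=E_d^2\varepsilon_0$. We call it the *worst system for step $d$*.

For asymptotic statements we assume that there are constants $\alpha>0$ and $C_\Lambda$ with

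$$e^{-\alpha d}\le E_d\le C_\Lambda e^{-\alpha d}\qquad\text{for all }d. \tag{2.4}$$

For an interval, $E_d=1/\cosh\alpha d$ with $\alpha=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Condition (2.4) also holds for every finite union of nondegenerate intervals [7].

Finally, let $z$ be standard normal and $a>0$. Then

$$\Pr\{|az^2+a'z+a''|\le h\}\le1.13\sqrt{h/a}, \tag{2.5}$$

because the set of such $z$ has length at most $2\sqrt{2h/a}$.

### 2.2 Reliability and cost

Fix $0<\tau<1$ and $0<\delta\le1/10$. A vector $\hat x$ is *accurate* if $\|x-\hat x\|_A\le\tau\|x\|_A$.

A *solver* receives $b$, forms products $Av$ for vectors $v$ of its choice, and then either returns a vector or gives up. Its decisions are Borel functions of the earlier data and of a random seed. They may depend on $n,\tau,\delta$ and $\Lambda$.

- The solver is *reliable* if, on every SPD system of order $n$, it returns an inaccurate vector with probability at most $\delta$.
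- It has *cost at most $K$ on $\Lambda$* if, on every system of order $n$ with spectrum in $\Lambda$, it returns an accurate vector within $K$ products with probability at least $1/2$.

A solver of cost $K$ can be made to give up after $K$ products, and it remains reliable.

A *CG solver* runs the CG recurrence on (1.1) and returns one of the iterates it has computed. To decide when to stop, it may interleave any other products, which are also counted. We denote by $K_{\rm CG}$ the least cost of a reliable CG solver, and by $K_{\rm all}$ the least cost of any reliable solver.

## 3 A safe choice of the delay

We take as the delay the length of a pilot run. The parameters are $0<\theta<1$ and an integer $m\ge1$.

ALGORITHM 1. *Choice of the delay*

> draw $g\sim N(0,I_n)$
> **for** $d=0,1,\ldots$
> &emsp;$R_d=\min_{\varphi\in\mathcal P_d}\|\varphi(A)^mg\|$
> &emsp;**if** $R_d\le\delta\theta^m$ **return** $d$
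> **end for**

The number $R_d$ is determined by $g,Ag,\ldots,A^{md}g$ through a convex minimization. The algorithm therefore uses $md$ products in total.

The simplest case is $m=1$. Then $R_d$ is the minimal residual norm, and

$$R_d^{-2}=\sum_{i=0}^d\|r_i\|^{-2},$$

where $r_i$ are the CG residuals for the right-hand side $g$. In PCG one uses the right-hand side $Lg$ and replaces $\|r_i\|^2$ by $(r_i,M^{-1}r_i)$.

THEOREM 3.1. *Let $A$ be SPD and let $d$ be returned by Algorithm 1. With probability at least $1-\delta$,*

$$\nu_{j,d}\le\|x-x_j\|_A^2\le\frac{\nu_{j,d}}{1-\theta^2} \tag{3.1}$$

*holds simultaneously for all $j$ and all $b$. If $\operatorname{spec}A\subset\Lambda$, then always $d\le d_\Lambda\big(\theta(\delta/\|g\|)^{1/m}\big)$.*

PROOF. The last claim follows from $R_d\le E_d^m\|g\|$. For (3.1) it suffices to show that $E_d(\operatorname{spec}A)\le\theta$.

Let $d_0$ be the largest degree with $E_{d_0}(\operatorname{spec}A)>\theta$. Take a reference of eigenvalues $\lambda_i$ for this degree. Let $g_i$ be the components of $g$ along corresponding unit eigenvectors. For $\varphi\in\mathcal P_{d_0}$, (2.3), Jensen's inequality and the Cauchy–Schwarz inequality give

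$$\theta^m<\sum_i\pi_i|\varphi(\lambda_i)|^m\le\|\varphi(A)^mg\|\,Y^{1/2},\qquad Y=\sum_i\pi_i^2/g_i^2.$$

Thus $d\le d_0$ implies $Y>\delta^{-2}$.

For a standard normal $z$ one has $\mathbb E\,e^{-s/z^2}=e^{-\sqrt{2s}}$. Since $\sum\pi_i=1$, the variable $Y$ has this same Laplace transform, so it is distributed as $1/z^2$. Hence $\Pr\{d\le d_0\}\le\Pr\{|z|<\delta\}\le\delta$. □

Now take $\theta^2=1/2$, stop at the first $j$ with $\varrho_{j,d}\le\tau^2$, and return $x_{j+d}$. (If $d=0$, give up.) On the event (3.1),

$$\varepsilon_{j+d}\le\nu_{j,d}\le\tau^2\nu_{0,j+d}\le\tau^2\varepsilon_0,$$

so this CG solver is reliable. By (2.1), $j$ is at most the index of the first accurate iterate. Also, $\|g\|\le2\sqrt n$ with probability at least $3/4$. This proves the following bound.

COROLLARY 3.2. *For every compact $\Lambda\subset(0,\infty)$ and every $m\ge1$, the solver just described is reliable. It does not use $\Lambda$, and its cost on $\Lambda$ is at most*

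$$d_\Lambda(\tau)+(m+1)\,d_\Lambda\Big(2^{-1/2}\big(\delta/(2\sqrt n)\big)^{1/m}\Big). \tag{3.2}$$

## 4 A lower bound for criteria attached to CG

The pilot run is additional work, and one may hope to avoid it by a better use of the CG history. We show that this is impossible.

A *$(j,k)$-procedure* receives $b,Ab,\ldots,A^jb$ free of charge and then forms $k$ adaptively chosen products. It is a *reliable estimator* if it returns $B\in[0,\infty]$ with $\Pr\{B<\varepsilon_j\}\le\delta$ on every SPD system of order $n$. We bound the probability that $B$ is even finite. The argument has three steps.

- On randomly rotated systems, acceptance probabilities obey the same linear relations as polynomials of low degree.
- A gradual change of the multiplicities turns one such relation into an inequality that gains a factor $n$.
- We apply this inequality to a hidden eigenvalue close to zero.

Readers interested only in the outcome can go to Subsection 4.3.

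### 4.1 Deleting an eigenvalue

A *cell* $y=(\lambda,\sigma)$, with $\lambda>0$ and $\sigma\ge0$, is the system with matrix $\lambda I_2$ and right-hand side distributed as $N(0,\sigma I_2)$. Given a fixed *core* system and a list of independent cells, let $(D,\beta)$ be their direct sum. The associated random system is $(UDU^T,U\beta)$, where $U$ is an independent Haar-distributed orthogonal matrix.

Let $\mathcal F$ be the space of functions

$$f(\lambda,\sigma)=p(\lambda)+\sigma q(\lambda),\qquad\deg p\le2k,\quad\deg q\le2j+2k.$$

The next identity is of the same kind as the recurrences for multivariate B-splines [17]. Its use resembles the polynomial method of query complexity [2].

LEMMA 4.1. *Fix a core and a list of cells $y_l$ of total order $n+2$, where $n\ge k$. Fix a $(j,k)$-procedure with output in $[0,1]$. Let $F_l$ be its expected output on the random system from which the cell $y_l$ has been deleted. If $\sum_lc_lf(y_l)=0$ for all $f\in\mathcal F$, then $\sum_lc_lF_l=0$.*

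PROOF. *Gram matrices.* Let $G$ be an independent standard Gaussian $n\times k$ matrix. Let $\Gamma$ be the Gram matrix of the columns of $[G,DG,\beta,D\beta,\ldots,D^j\beta]$. It is a sum of independent contributions from the core and the cells. A cell contributes two independent rows $\xi^TH$, where $\xi\sim N(0,I_{k+1})$ and

$$H=\begin{pmatrix}I_k&\lambda I_k&0\\0&0&\sqrt\sigma\,(1,\lambda,\ldots,\lambda^j)\end{pmatrix}.$$

For symmetric $Z$ near zero, the cell therefore contributes the factor $1/f_Z(\lambda,\sigma)$ to $\mathbb E\exp(\frac12\operatorname{tr}Z\Gamma)$, where $f_Z=\det(I-HZH^T)$.

In $I-HZH^T$, the leading $k\times k$ block has entries of degree at most 2 in $\lambda$. The border entries are $\sqrt\sigma$ times polynomials of degree at most $j+1$. The corner entry is 1 plus $\sigma$ times a polynomial of degree at most $2j$. Expansion along the border shows that $f_Z\in\mathcal F$.

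After deletion of $y_l$, the moment generating function of $\Gamma$ equals $f_Z(y_l)$ times a factor independent of $l$. The combination of these functions with coefficients $c_l$ vanishes near zero. By uniqueness of moment generating functions, the same combination of the laws of $\Gamma$ vanishes.

*Fixed queries.* Let $V\in\mathbb R^{n\times k}$ be fixed, and consider the data $(AV,b,\ldots,A^jb)$. We may assume that $V$ has orthonormal columns. Then $U^TV$ is distributed as $G(G^TG)^{-1/2}$ and is independent of $\beta$. So the Gram matrix of $V$ and the data is distributed as a fixed function of $\Gamma$.

The law of the data is invariant under orthogonal maps that fix $V$. Two data sets with the same Gram matrix differ by such a map. Averaging over these maps therefore replaces any bounded function of the data by a function of the Gram matrix with the same expectation. Hence the laws of the data also satisfy the linear relation.

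*Adaptive queries.* Fix the seed. Suppose first that the queries take only countably many values. Then the output is a sum, over the possible query matrices $V$, of nonnegative functions of $(AV,b,\ldots,A^jb)$, and the claim follows.

Suppose next that the query maps and the output map are continuous. Round the queries to a grid and let its width tend to zero. The outputs converge for every $(A,b)$, so the claim follows by dominated convergence.

In general, the theorems of Lusin and Tietze give continuous maps that agree with the given ones on suitable compact sets. These sets can be chosen to contain the successive transcripts with probability arbitrarily close to one under each of the finitely many laws. On that event the two procedures have identical runs. This proves the claim for each seed, and it remains to average over the seed. □

### 4.2 Varying the multiplicities

Assume from now on that the core has order at most $n/2$ and that

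$$n\ge2,\qquad n\ge80\,(j+k+1)\log_2n. \tag{4.1}$$

A system of order less than $n$ is padded to order $n$ by coordinates with eigenvalue $\lambda_-$ and zero right-hand side.

Given cells $y_1,\ldots,y_s$ and $y_*$, call a list *clean* if it consists of copies of $y_1,\ldots,y_s$. Call it *planted* if it contains in addition one copy of $y_*$.

LEMMA 4.2. *Let $s\le4(j+k)+2$, and let $f(y_*)=\sum_ic_if(y_i)$ for all $f\in\mathcal F$. Suppose that a $(j,k)$-procedure accepts with probability at least $P$ for every clean list, and at most $\delta'$ for every planted list. Then*

$$P\le\delta'\,\big(1+20\|c\|_1/n\big).$$

PROOF. Taking $f=1$ gives $\sum c_i=1$. We can therefore write $c=a\pi^+-(a-1)\pi^-$, where $\pi^\pm$ are probability vectors and $2a-1=\|c\|_1$.

Put $N=\lceil n/20\rceil+1$. Form a pool consisting of $y_*$ and

$$N_i=\big\lceil2N(\pi_i^++\pi_i^-)+\log_2(Ns)\big\rceil$$

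copies of each $y_i$. After $N$ cells are deleted, the core and the pool have order at most $n/2+6N+2+2s\log_2(2Ns)$. This is at most $n$, because $6N+2\le0.3n+14$ and, by (4.1),

$$2s\log_2(2Ns)\le4s\log_2n\le0.2n-8\log_2n.$$

For $0\le h\le N$, delete $N$ cells with independently drawn types, $h$ of them from $\pi^+$ and $N-h$ from $\pi^-$. Let $G_h$ be the resulting acceptance probability, where a draw that exceeds the pool counts as a rejection. All resulting lists are planted, so $0\le G_h\le\delta'$.

Now let $h<N$. Draw $h$ types from $\pi^+$ and only $N-1-h$ from $\pi^-$. The number $X_i$ of draws of type $i$ satisfies

$$\mathbb E\,2^{X_i}\le\exp\big(N(\pi_i^++\pi_i^-)\big),$$

and hence $\Pr\{X_i\ge N_i\}\le1/(Ns)$. So with probability at least $1-1/N$, a copy of every type remains.

Given this draw, let $F_i$ be the acceptance probability after one more cell of type $i$ is deleted. If every type remains, Lemma 4.1 shows that $\sum c_iF_i$ equals the acceptance probability after deleting $y_*$ instead. That list is clean, so $\sum c_iF_i\ge P$. In all cases $\sum c_iF_i\ge-(a-1)\delta'$. Taking expectations,

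$$aG_{h+1}-(a-1)G_h\ge P(1-1/N)-(a-1)\delta'/N.$$

The left side equals $G_{h+1}+(a-1)(G_{h+1}-G_h)$. The differences telescope, so its average over $h=0,\ldots,N-1$ is at most $\delta'+(a-1)\delta'/N$. Rearranging gives $P\le\delta'(1+\|c\|_1/(N-1))$. □

### 4.3 Consequences for estimators and stopping criteria

The core in the next theorem is arbitrary. The obstruction therefore occurs arbitrarily close to any given CG run, however regular that run looks.

THEOREM 4.3. *Assume (4.1), and let $\Lambda$ have more than $2j+2k$ points. Let $(A_0,b_0)$ be a system of order at most $n/2$ with spectrum in $\Lambda$, and let $\eta>0$. Consider all systems of order $n$ that are orthogonally equivalent to*

$$(A_0\oplus A_1,\ b_0\oplus b_1),\qquad\operatorname{spec}A_1\subset\Lambda,\quad\|b_1\|\le\eta. \tag{4.2}$$

*If a reliable $(j,k)$-estimator returns a finite bound with probability at least $P$ on each of them, then*

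$$P\le\delta\left(1+\frac{20}{n\,E_{2k}(\Lambda)}\right). \tag{4.3}$$

PROOF. We use two families of cells:

- the cells $(\lambda_i,0)$, where the $\lambda_i$ form a reference for degree $2k$, with Lagrange polynomials $\ell_i$;
- the cells $(\mu_l,\sigma)$, where the $\mu_l$ are $2j+2k+1$ distinct points of $\Lambda$, with Lagrange polynomials $\tilde\ell_l$.

Fix $\zeta>0$. Choose $\sigma>0$ so small that every clean list gives $\|b_1\|\le\eta$ with probability at least $1-\zeta$.

Let the procedure accept when $B+\nu_{0,j}\le T$. This is allowed because $\nu_{0,j}$ is a function of the free data. There are finitely many clean lists. For some finite $T$, the acceptance probability is therefore at least $P-2\zeta$ on each of them.

Take $y_*=(t,\sqrt t)$ with $t>0$. Give the cells $(\mu_l,\sigma)$ and $(\lambda_i,0)$ the respective coefficients

$$\tilde c_l=\frac{\sqrt t}{\sigma}\,\tilde\ell_l(t),\qquad c_i=\ell_i(t)-\sum_l\tilde c_l\,\ell_i(\mu_l).$$

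By Lagrange interpolation they reproduce $f(y_*)=p(t)+\sqrt t\,q(t)$ for every $f\in\mathcal F$. As $t\to0$, the sum of their absolute values tends to $1/E_{2k}$ by (2.2).

On a planted system, $\varepsilon_0\ge t^{-1/2}\chi^2_2$. If the procedure accepts and $B\ge\varepsilon_j$, then $\varepsilon_0=\varepsilon_j+\nu_{0,j}\le T$. So it accepts with probability at most $\delta+T\sqrt t/2$. Apply Lemma 4.2, let $t\to0$, and then let $\zeta\to0$. □

For $P=1/2$ and $\delta\le1/10$, inequality (4.3) gives

$$2k\ge d_\Lambda(50\,\delta/n). \tag{4.4}$$

The right side does not depend on the number $j$ of free CG steps.

REMARK. For every infinite $\Lambda$, (4.4) is sharp up to the constant inside $d_\Lambda$ when $\delta$ is fixed. Let $E_{2k}\le\delta^2/(6n)$, let $p$ be the minimax polynomial of degree $2k$, and put $\mu=\lambda_-/(4k)$. Then $p\ge1/2$ on $[0,\mu]$. For $g\sim N(0,I_n)$, the number $g^Tp(A)g$ costs $k$ products. Return $\|r_j\|^2/\mu$ if its modulus is at most $2nE_{2k}$, and return $\infty$ otherwise. On $\Lambda$ the test passes with probability at least $1/2$. If $A$ has an eigenvalue below $\mu$, it passes with probability at most $\delta$ by (2.5).

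THEOREM 4.4. *If $\Lambda$ is infinite, $n\ge2$ and $n\ge160\,K_{\rm CG}\log_2n$, then*

$$K_{\rm CG}\ge d_\Lambda(\tau)+\tfrac12\,d_\Lambda(50\,\delta/n). \tag{4.5}$$

PROOF. Take a reliable CG solver of cost $K=K_{\rm CG}$, and put $J=d_\Lambda(\tau)\ge1$. The padded worst system for step $K$ shows that $K\ge J$.

Use as the core the worst system for step $J-1$. Adding $(A_1,b_1)$ does not decrease $\varepsilon_{J-1}$, and it increases $\varepsilon_0$ by at most $\eta^2/\lambda_-$. For small $\eta$, no iterate before $x_J$ is accurate on any system (4.2). A successful run on such a system therefore uses at most $k=K-J$ products outside the CG recurrence.

Simulate the solver by a $(K,k)$-procedure. If it returns $x_i$ after at most $k$ such products, output $B=\tau^2\nu_{0,i}/(1-\tau^2)$. Otherwise output $\infty$. Whenever $x_i$ is accurate, $\varepsilon_K\le\varepsilon_i\le B$. So this estimator is reliable, and it is finite with probability at least $1/2$ on the systems (4.2). Since $K+k+1\le2K$, condition (4.1) holds and (4.4) applies. □

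Under the assumptions of Theorem 4.4, and for $n\ge20000$, the choice $m=1$ is already nearly optimal. Its overhead in (3.2) is

$$2d_\Lambda\big(\delta/\sqrt{8n}\big)\le2d_\Lambda(50\,\delta/n)\le4\big(K_{\rm CG}-d_\Lambda(\tau)\big).$$

## 5 Solvers that combine solution and verification

In a CG solver, the products spent on the solution do not reduce the cost of verification. They can be made to do so if a random probe is added to the right-hand side.

### 5.1 A probe in the right-hand side

Let $\Lambda$ be infinite. Let $\varphi$ and $\psi$ be its minimax polynomials of degrees $k_1$ and $k_2$. Put

$$k=k_1+k_2,\qquad\sigma=\frac{E_{k_1}}{\sqrt n\,E_{k_2}},\qquad\mu=\frac{\lambda_-}{4k}.$$

Scale the system so that $\|b\|=1$.

ALGORITHM 2. *Solution with an embedded probe*

> draw $g\sim N(0,I_n)$ and compute $w=\psi(A)g$
> $\hat x=\chi(A)(b+\sigma w)$, where $\chi(\lambda)=(1-\varphi(\lambda))/\lambda$
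> $\hat r=b-A\hat x$
> **if** $|w^T(\hat r+\sigma w)|\le\delta^2\sigma/4$ **and** $\|\hat r\|^2\le\mu\tau^2(b+\hat r)^T\hat x$
> **then** return $\hat x$ **else** give up

The algorithm uses $k$ products. Its two tests rest on the identities

$$w^T(\hat r+\sigma w)=g^T(\varphi\psi)(A)\,b+\sigma\,g^T(\varphi\psi^2)(A)\,g, \tag{5.1}$$

$$(b+\hat r)^T\hat x=\|x\|_A^2-\|x-\hat x\|_A^2. \tag{5.2}$$

The second identity is the one used in [22, Section 3.2].

THEOREM 5.1. *Algorithm 2 is reliable. It has cost at most $k_1+k_2$ on $\Lambda$ provided that*

$$E_{k_1}\le\min\Big\{\frac1{\sqrt n},\ \frac{\tau}{12\sqrt{\kappa k}}\Big\},\qquad E_{k_2}\le\frac{\delta}{5\,n^{1/4}}.$$

PROOF. If all eigenvalues of $A$ are at least $\mu$, then $\|x-\hat x\|_A^2\le\|\hat r\|^2/\mu$. The second test and (5.2) then imply that $\hat x$ is accurate.

Suppose instead that $A$ has an eigenvalue $\lambda<\mu$. The polynomial $\varphi\psi^2$ has at most $2k$ zeros, all of them at least $\lambda_-$. Hence $(\varphi\psi^2)(\lambda)\ge1-2k\mu/\lambda_-=1/2$. Condition on all eigencomponents of $g$ except one belonging to $\lambda$. Then (5.1) is a quadratic in that component with leading coefficient at least $\sigma/2$. By (2.5), the first test passes with probability at most $\delta$. This proves reliability.

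Now let $\operatorname{spec}A\subset\Lambda$. With probability at least $1/2$, both $\|g\|\le2\sqrt n$ and $|g^T(\varphi\psi)(A)b|\le2E_{k_1}E_{k_2}$. On this event the modulus of (5.1) is at most

$$\sigma\sqrt n\,E_{k_2}^2\,(2+4\sqrt n\,E_{k_1})\le6\sigma\sqrt n\,E_{k_2}^2\le\delta^2\sigma/4,$$

so the first test passes.

On the same event, $\|\sigma w\|\le2E_{k_1}\le1$. Since $\hat r=\varphi(A)(b+\sigma w)-\sigma w$, we get

$$\|\hat r\|^2\le16E_{k_1}^2\le\frac{\tau^2}{9\kappa k},\qquad\|x-\hat x\|_A^2\le\frac{\tau^2}{9\lambda_+}.$$

As $\|x\|_A^2\ge1/\lambda_+$, the vector $\hat x$ is accurate. By (5.2), the right side of the second test is at least $8\mu\tau^2/(9\lambda_+)=2\tau^2/(9\kappa k)$. So that test passes too. □

### 5.2 No solver can share more

We now show that the factor $n^{1/4}$ cannot be avoided. The proof combines a simulation argument of Chewi et al. [6] (see also [1, 8, 19]) with a degree bound for $2\times2$ minors. This degree bound is what forces a solver to divide its products between the two tasks.

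We use one result from random matrix theory [4, 14]. Let $W$ be a $q\times q$ Wishart matrix with $N$ degrees of freedom. Let $\Xi$ be a symmetric matrix with density proportional to $\exp(-\|\Xi\|_F^2/4)$. Then the total variation distance between $W$ and $NI+\sqrt N\,\Xi$ tends to zero as $N/q^3\to\infty$.

Let $D$ be diagonal of order $n>2k'+1$, and let $g_0\ne0$. Let $g_1,\ldots,g_{k'}$ be independent standard Gaussian vectors, independent of $g_0$. A vector of polynomials $f=(f_0,\ldots,f_{k'})^T$ represents the vector

$$[f]=\sum_af_a(D)g_a.$$

LEMMA 5.2. *An algorithm that forms $k'$ products on $(UDU^T,Ug_0)$, with Haar-distributed $U$, can be simulated in distribution as follows. Let $\mathcal K_0$ be the space of constant vectors. At step $l$ the simulator chooses $w_l\in\mathcal K_{l-1}$ and sets*

$$\mathcal K_l=\mathcal K_{l-1}+\operatorname{span}\{\lambda w_l\}. \tag{5.3}$$

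*The $l$th query is $U[w_l]$. The simulator uses only its own randomness and the numbers $[f]^T[h]$ for $f,h$ in the current space. Its rule does not depend on $D$.*

*Moreover, for any spaces of the form (5.3) and any $f,h\in\mathcal K_l$,*

$$\deg f_a\le l,\qquad\deg(f_ah_b-f_bh_a)\le l. \tag{5.4}$$

PROOF. Reveal $U$ gradually. At each stage $U$ is known on a subspace $\mathcal S$ spanned by represented vectors, and it is conditionally uniform on $\mathcal S^\perp$. Initially $\mathcal S=\operatorname{span}\{g_0\}$, and the simulator draws the direction of $Ug_0$.

Split the $l$th query into its parts in $U\mathcal S$ and in $(U\mathcal S)^\perp$. The preimage of the first part is a known combination of represented vectors. The preimage of the second part has known length and a uniform direction in $\mathcal S^\perp$. Realize this direction by projecting $g_l$, which has not yet been used, and adjoin it to $\mathcal S$. This defines $w_l$.

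Next split $D[w_l]=[\lambda w_l]$ into its parts in $\mathcal S$ and $\mathcal S^\perp$. The image of the second part has a uniform direction in $(U\mathcal S)^\perp$, which the simulator draws itself. Adjoin this part to $\mathcal S$. All coefficients and lengths used are functions of the stated inner products.

The first bound in (5.4) is immediate. For the second, write $f=f'+\xi\lambda w_l$ and $h=h'+\xi'\lambda w_l$ with $f',h'\in\mathcal K_{l-1}$. Since $w_l\wedge w_l=0$,

$$f\wedge h=f'\wedge h'+\lambda\,(\xi'f'\wedge w_l+\xi\,w_l\wedge h').$$

The claim follows by induction. □

THEOREM 5.3. *There is an absolute constant $C$ with the following property. Let $\Lambda$ be infinite and $n\ge C(k+1)^7$. If a reliable solver has cost at most $k$ on $\Lambda$, then*

$$E_{2k+2}(\Lambda)\le C\,\kappa\,(k+1)^{5/2}\,\frac{\tau^2}{\sqrt n}. \tag{5.5}$$

PROOF. Append the product $A\hat x$ to the solver, with $\hat x=0$ if it gives up. We may then assume that it forms exactly $k'=k+1$ products. In the simulation, its residual is represented by

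$$f=e_0-\lambda w_{k'}\in\mathcal K_{k'},\qquad f(0)=e_0=(1,0,\ldots,0)^T.$$

*Step 1: two systems.* Let $\lambda_1,\ldots,\lambda_m$, with $m=2k'+1$, be a reference for degree $2k'$. Put $N=\lfloor(n-1)/m\rfloor$. Among its first $n-1$ diagonal entries, let $D$ contain each $\lambda_i$ with multiplicity $N$, and let the entries left over equal $\lambda_1$. The last entry is $\lambda_1$ in the *clean* system and a small $t\in(0,1)$ in the *planted* system.

In both systems, the first $n-1$ entries of $g_0$ are independent standard normal, and the last entry is $t^{1/4}$. The last row of $[g_0,\ldots,g_{k'}]$ is thus $u^T=(t^{1/4},z^T)$ with $z\sim N(0,I_{k'})$.

By (5.4) and Lagrange interpolation, every inner product available to the simulator has the form

$$[h]^T[h']=\sum_{i=1}^mh(\lambda_i)^TX_i\,h'(\lambda_i),\qquad X_i=W_i+\mathbf 1_{i=1}R+c_i\,uu^T.$$

Here the $W_i$ are independent Wishart matrices of order $k'+1$ with $N$ degrees of freedom, and $R$ comes from the leftover rows. In the clean system $c_i=\mathbf 1_{i=1}$. In the planted system $c_i=\ell_i(t)$.

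Let $\Omega$ be the event that the solver returns a vector and

$$\|f(\lambda_i)\|^2\le8m\kappa\tau^2\qquad(i=1,\ldots,m). \tag{5.6}$$

This event is determined by the simulator's transcript.

*Step 2: the probability of $\Omega$.* On the clean system, an accurate $\hat x$ satisfies

$$f(\lambda_i)^TW_if(\lambda_i)\le\|[f]\|^2\le\kappa\tau^2\|g_0\|^2.$$

For large $C$, Chebyshev's inequality shows that with probability at least $0.99$ we have $\|g_0\|^2\le4mN$ and $W_i\succeq\frac N2I$ for all $i$. Hence

$$\Pr\nolimits_{\rm clean}(\Omega)\ge0.49. \tag{5.7}$$

On $\Omega$, interpolation and (5.6) give $f(t)=e_0+O(t)$ uniformly as $t\to0$. On the planted system it follows that

$$\|x-\hat x\|_A^2\ge\frac{(u^Tf(t))^2}{t}=\frac{\big(t^{1/4}+O(t\|u\|)\big)^2}{t},\qquad\|x\|_A^2\le t^{-1/2}+\frac{\|g_0\|^2}{\lambda_-}.$$

Since $\tau<1$, the returned vector is inaccurate on $\Omega$, apart from an event whose probability tends to zero with $t$. Reliability gives

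$$\Pr\nolimits_{\rm planted}(\Omega)\le0.1+o(1)\qquad(t\to0). \tag{5.8}$$

*Step 3: reduction to a Gaussian shift.* The $W_i$ can be viewed as the diagonal blocks of one Wishart matrix of order $m(k'+1)$. For large $C$ we may therefore replace them by $NI+\sqrt N\,\Xi_i$, with independent $\Xi_i$ as above, and change each probability by at most $0.01$. If the simulator meets data that are not inner products of actual vectors, let it give up.

Condition on $z$ and $R$. The planted model is now the clean model with $\Xi=(\Xi_i)$ shifted by

$$S=\big(N^{-1/2}(\ell_i(t)-\mathbf 1_{i=1})\,uu^T\big)_{i=1}^m.$$

Equip tuples of symmetric matrices with the Frobenius inner product. Let $\mathcal L$ consist of the tuples $(Q(\lambda_i))_i$, where $Q$ is a linear combination of the matrices $hh'^T+h'h^T$ with $h,h'\in\mathcal K_{k'}$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$.

The simulator observes the coordinates of $\Xi$ in an adaptively chosen orthonormal basis of $\mathcal L$. Given the earlier coordinates, each new one is normal with variance 2. Its mean is zero without the shift, and is the corresponding coordinate of $S$ with the shift. The likelihood ratio of the transcript is therefore

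$$L_S=\exp\big(\tfrac12\langle\Pi S,\Xi\rangle-\tfrac14\|\Pi S\|^2\big).$$

We have $L_SL_{-S}=\exp(-\frac12\|\Pi S\|^2)$ and $\mathbb E_0L_{-S}=1$. By the Cauchy–Schwarz inequality,

$$\|\Pi S\|\le1\text{ on }\Omega\quad\Longrightarrow\quad\Pr\nolimits_S(\Omega)\ge e^{-1/2}\,\Pr\nolimits_0(\Omega)^2. \tag{5.9}$$

*Step 4: an accurate solution leaves the shift almost invisible.* As $t\to0$, the shift $S$ tends to a limit $S^0$, uniformly for bounded $z$. Put $\bar u=(0,z^T)^T$. For $Q$ as above,

$$\langle S^0,Q\rangle=N^{-1/2}\big(\bar u^TQ(0)\bar u-\bar u^TQ(\lambda_1)\bar u\big).$$

Define the vector polynomial

$$y(\lambda)=f_0(\lambda)\,\bar u-\big(\bar u^Tf(\lambda)\big)\,e_0.$$

It satisfies $y(0)=\bar u$ and $\|y(\lambda)\|\le\|z\|\,\|f(\lambda)\|$. For $h\in\mathcal K_{k'}$,

$$y^Th=\sum_{a\ge1}z_a\,(f_0h_a-f_ah_0),$$

which has degree at most $k'$ by (5.4). Hence $y^TQy$ has degree at most $2k'$. Interpolate it at the reference and use (2.2) and (5.6). On $\Omega$ this gives

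$$|\bar u^TQ(0)\bar u|\le\frac{8m\kappa\tau^2\|z\|^2}{E_{2k'}}\,\max_i\|Q(\lambda_i)\|_F.$$

Consequently, on $\Omega$,

$$\|\Pi S^0\|\le\frac{\|z\|^2}{\sqrt N}\left(\frac{8m\kappa\tau^2}{E_{2k'}}+1\right). \tag{5.10}$$

*Step 5: conclusion.* Suppose that (5.5) fails. We have $m\le3k'$ and $N\ge n/(2m)$. For large $C$, the right side of (5.10) is then at most $1/2$ whenever $\|z\|^2\le100k'$. For these $z$ and all small $t$, (5.9) applies.

The event $\|z\|^2\le100k'$ has probability at least $0.99$. By (5.7), its intersection with $\Omega$ has probability at least $0.47$ in the clean Gaussian model. Average (5.9) over $z$ and $R$ using Jensen's inequality, and return to the Wishart model. We obtain

$$\Pr\nolimits_{\rm planted}(\Omega)\ge e^{-1/2}(0.47)^2-0.01>0.12.$$

This contradicts (5.8). □

### 5.3 The two optimal costs

Assume (2.4), so that $\alpha\,d_\Lambda(t)=\ln(1/t)+O(1)$ for $0<t<1$. Let $\ln(1/\tau)\le n^{o(1)}$.

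Corollary 3.2 with $m=\lceil\sqrt{\ln n}\,\rceil$ gives

$$\alpha K_{\rm CG}\le\ln(1/\tau)+\tfrac12\ln n+O(\sqrt{\ln n}).$$

In particular, $K_{\rm all}\le K_{\rm CG}\le n^{o(1)}$. The dimension conditions of Theorems 4.4 and 5.3 therefore hold for large $n$, and these theorems give

$$\alpha K_{\rm CG}\ge\ln(1/\tau)+\tfrac12\ln n-O(1),$$

$$\alpha K_{\rm all}\ge\ln(1/\tau)+\tfrac14\ln n-O\big(\ln(K_{\rm all}+2)\big).$$

If $\tau\le n^{-1/2}$, the conditions of Theorem 5.1 can be met with $\alpha k_1=\ln(1/\tau)+O(\ln\ln(1/\tau))$ and $\alpha k_2=\frac14\ln n+O(1)$. Together these bounds prove the main result.

THEOREM 5.4. *Fix $0<\delta\le1/10$ and a compact set $\Lambda\subset(0,\infty)$ satisfying (2.4). Let $n\to\infty$, with $0<\tau<1$ and $\ln(1/\tau)\le n^{o(1)}$. In the model of Subsection 2.2,*

$$\alpha K_{\rm CG}=\ln(1/\tau)+\tfrac12\ln n+O(\sqrt{\ln n}).$$

*This cost is attained by the criterion $\varrho_{j,d}\le\tau^2$, with $d$ from Algorithm 1 for $\theta^2=1/2$ and $m=\lceil\sqrt{\ln n}\,\rceil$. If in addition $\tau\le n^{-1/2}$, then*

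$$\alpha K_{\rm all}=\ln(1/\tau)+\tfrac14\ln n+O\big(\ln\ln(1/\tau)\big),$$

*and this cost is attained by Algorithm 2. The implied constants depend only on $\Lambda$ and $\delta$.*

## 6 Conclusions

The delay in the Hestenes–Stiefel estimate can be chosen with a prescribed failure probability and without spectral information. One pilot run serves all steps and all right-hand sides. Under the assumptions of Theorem 5.4, no reliable stopping criterion for CG has an asymptotically smaller worst-case overhead. For a spectral interval with a large fixed condition number, this overhead is about $\frac14\sqrt\kappa\ln n$ products. When $\tau\le n^{-1/2}$, a solver that perturbs the right-hand side reduces it to about $\frac18\sqrt\kappa\ln n$, and no solver does better.

The lower bounds use matrices with an arbitrarily small hidden eigenvalue. They do not apply when a verified lower bound on the spectrum is available or when the entries of $A$ can be exploited.

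Three questions remain open. We have not determined $K_{\rm all}$ for $\tau>n^{-1/2}$. We do not know whether (1.3) can be attained without a guess of $\Lambda$. Finally, although the stability of $\nu_{j,d}$ is established in [21, 22], Algorithms 1 and 2 have been neither analyzed nor tested in finite precision arithmetic.

## REFERENCES

1. A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, in Proc. FOCS, 2023.
2. R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM, 48 (2001), pp. 778–797.
3. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proc. COLT, 2020.
4. S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, *Testing for high-dimensional geometry in random graphs*, Random Structures Algorithms, 49 (2016), pp. 503–532.
5. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A new angle on matrix-vector complexity*, arXiv:2611.31955, 2026.
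6. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024), article 29.
7. J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J., 61 (2023), pp. 251–278.
8. M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, in Proc. COLT, 2026; arXiv:2602.04842.
9. J. D. Dixon, *Estimating extremal eigenvalues and condition numbers of matrices*, SIAM J. Numer. Anal., 20 (1983), pp. 812–814.
10. J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst, *Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 837–852.
11. G. H. Golub and G. Meurant, *Matrices, moments and quadrature II; how to compute the norm of the error in iterative methods*, BIT, 37 (1997), pp. 687–705.
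12. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–194. For the alternation theorem see also [18].
13. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.
14. T. Jiang and D. Li, *Approximation of rectangular beta-Laguerre ensembles and large deviations*, J. Theoret. Probab., 28 (2015), pp. 804–847.
15. J. Kuczyński and H. Woźniakowski, *Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1094–1122.
16. G. Meurant, J. Papež, and P. Tichý, *Accurate error estimation in CG*, Numer. Algorithms, 88 (2021), pp. 1337–1359.
17. C. A. Micchelli, *A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math., 10 (1980), pp. 485–497.
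18. T. J. Rivlin, *An Introduction to the Approximation of Functions*, Dover, New York, 1981.
19. O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.
20. M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, in Proc. STOC, 2018.
21. Z. Strakoš and P. Tichý, *On error estimation in the conjugate gradient method and why it works in finite precision computations*, Electron. Trans. Numer. Anal., 13 (2002), pp. 56–80.
22. Z. Strakoš and P. Tichý, *Error estimation in preconditioned conjugate gradients*, BIT, 45 (2005), pp. 789–817.
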